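# Finite-Time Limits of Derivative-Free Tracking: An Exponentially Long Plateau for Translating Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how quickly any method can locate the minimizer of an unknown $L$-smooth strongly convex cost that translates in $\mathbb R^d$, $d\ge2$, at speed at most $\delta$. One value is measured per step, at an unrestricted point, under unknown-but-bounded noise. The motion and the noise are fixed in advance. Let the condition number be $\kappa\ge4$ and the initial uncertainty be $d\sqrt\kappa\,\delta$. For every noise level, the minimax distance to the minimizer has order $d\sqrt\kappa\,\delta$ at all times between a polynomial in the problem parameters and $e^d$. With exact values and after a burn-in, the distance at time $T$ is $d\delta(1+\sqrt\kappa\,T^{-1/(d-1)})$, up to a factor $O(\log d)$. In fixed dimension, reaching a sufficiently large constant multiple of $d\delta$ thus takes $\Theta(\kappa^{(d-1)/2})$ steps. Noise of size $L\delta^2$ raises this to $\exp(\Omega(\sqrt\kappa))$ steps, even in the plane. The lower bounds hold for all randomized algorithms, including every accelerated form of SPSA.**

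## I. INTRODUCTION

Control and estimation systems often have to follow a moving optimum while seeing only noisy values of the cost. Simultaneous perturbation stochastic approximation (SPSA) [2] suits this task, because its random probes tolerate bounded noise with no statistical structure [3]. Erofeeva, Granichin, Tursunova, Sergeenko, and Jiang [1] combined SPSA with the momentum scheme of [4]. Their bound consists of a decaying transient and a residual, and their experiment shows a shorter transient. We study how short the transient can be for a given residual.

Earlier lower bounds concern other obstacles. Madden, Becker, and Dall'Anese [5] prove a tracking error of $(\sqrt\kappa-1)\delta/2$ for linear-span gradient methods in infinite dimension. Regret bounds under a variation budget are given in [6]. For a fixed cost, Dorn et al. [7] prove that $\Omega(d\min\{d,\sqrt\kappa\})$ exact values are needed, while a number polynomial in $d$ and logarithmic in the inverse accuracy suffices [8]. Exponential lower bounds are known when errors depend adversarially on the measurement point [9].

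We show that motion alone creates an exponential obstacle, even with exact values of an exactly convex cost. For translating costs with $\kappa\ge4$ and initial uncertainty at least $d\sqrt\kappa\,\delta$, the contributions are these:

- we prove a lower bound at every horizon $T\ge d$, for all randomized algorithms, under assumptions that are a special case of those in [1];
- we match it up to absolute constants from polynomial time until time $e^d$, for every noise level;
- for exact values, we match it up to $O(\log d)$ at every horizon beyond a burn-in;
- we show that bounded noise forces logarithmically slow progress in every dimension $d\ge2$.

Several ingredients are borrowed. Hiding a perturbation in a small region is a standard device, used for example in [7]. Our noisy construction adapts the oscillating graphs of Genovese et al. [10]. Widely spaced probes are known to suppress noise for quadratics [11]. Our three estimation rules descend from one-point gradient descent [12], the cross-entropy method [13], and Pincus's formula [14].

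Section II collects the standard facts that we use. Section III gives the model and the hard example, and Section IV states the algorithm and the bounds. Section V draws the consequences for acceleration, and Section VI lists what remains open. Proofs are in the Appendix.

## II. PRELIMINARIES

We write $B$ for the closed unit ball, $\mathbf e_i$ for the coordinate vectors, and $|K|$ for volume. Sums of sets are Minkowski sums. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

*Fact 1* [15, Lemma 2.2]. Let $X$ be the squared norm of $k<m$ coordinates of a uniform unit vector in $\mathbb R^m$. Then $P(X\le\beta k/m)\le(e\beta)^{k/2}$ for $0<\beta<1$.

*Fact 2* [16]. Every convex body $K\subset\mathbb R^d$ satisfies $|K-K|\le4^d|K|$.

*Fact 3* [17]. A central cut of the ellipsoid method in $\mathbb R^d$ multiplies the volume by at most $e^{-1/(2d+2)}$.

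*Fact 4* [12]. Let $\Delta$ be uniform on the unit sphere, let $U$ be uniform in $B$, and put $F(x)=\mathbb Ef(x+\alpha U)$. Then $\nabla F(x)=(d/\alpha)\,\mathbb E[f(x+\alpha\Delta)\Delta]$.

## III. PROBLEM STATEMENT

### A. Tracking a Translating Cost

At time $t=1,\dots,T$, an algorithm chooses any point $x_t\in\mathbb R^d$, $d\ge2$, and receives

$$y_t=f(x_t-\theta_t)+v_t. \tag{1}$$

The profile $f$, the path $\theta_t$, and the noise $v_t$ are unknown. After time $T$ the algorithm outputs an estimate $\hat\theta_T$ of $\theta_T$. Its decisions are measurable functions of past measurements and a random seed.

### B. Example

Write $x=(s,z)\in\mathbb R^{d-1}\times\mathbb R$ and consider the narrow valley

$$\phi_0(s,z)=\tfrac L4\|s\|^2+\mu z^2,\qquad \kappa=L/\mu .$$

A smooth dent inside the tube $\|s\|\le r$ can move the minimizer along the valley by about $\sqrt\kappa\,r$, in either direction. Outside the tube the two alternatives agree.

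Now let the valley move sideways. One measurement per step leaves its position uncertain by about $d\delta$, so a probe rarely lands in the tube. The motion therefore hides a coordinate of the minimizer that does not move at all.

## IV. MAIN RESULT

*Assumption 1.* The profile $f$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and attains its unknown minimum $f^*$ at $0$.

*Assumption 2.* The path is deterministic, with $\|\theta_1\|\le R$ and $\|\theta_{t+1}-\theta_t\|\le\delta$, where $\delta>0$.

*Assumption 3.* The noise is deterministic, with $|v_t|\le\sigma$.

These imply the assumptions of [1], with drift constants $\delta$, $L\delta^2/2$, $L\delta$ and noise constant $2\sigma$. Our lower bounds therefore apply to the class studied there.

The algorithm knows $d,\mu,L,R,\delta,\sigma$, and $T$. Let $\mathcal E_T$ be the infimum of all $\varepsilon$ for which some algorithm achieves

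$$P(\|\hat\theta_T-\theta_T\|\le\varepsilon)\ge2/3$$

on every instance satisfying Assumptions 1–3. Put

$$\Lambda=d+\kappa+\frac R\delta+\frac{\sigma}{L\delta^2},\qquad \alpha=2d\delta,\qquad \rho=C_1\Lambda^5\delta,$$

where $C_1$ is a large absolute constant.

### A. Tracking in a Moving Frame

An initial phase, described in Lemma 3, finds a large number $G$ and points $X_i$ with $\nabla f(X_i)\approx G\mathbf e_i$ for $i=1,\dots,d$. It records a measurement $\bar y_i$ at each $X_i$ and sets $p=0$.

The remaining time is split into blocks of $d+1$ steps, of which $N$ are complete. Block $n$ starts with a measurement $Y_n$ at $p+o_n$, where $o_n$ is a trial offset. Then, for $i=1,\dots,d$, the algorithm measures $y$ at $X_i+p$ and updates

$$p_i\leftarrow p_i-(y-\bar y_i)/G. \tag{2}$$

This keeps $\theta_t-p$ close to a fixed unknown vector $o$. The output is $\hat\theta_T=p+\hat o$, where one of the following rules chooses the trial offsets and $\hat o$.

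*Rule A (one-point SPSA).* Take $o_1=0$ and $\zeta_2=0$. For $n\ge2$, draw $\Delta_n$ uniformly on the unit sphere and set

$$o_n=\zeta_n+\alpha\Delta_n,\qquad g_n=\tfrac d\alpha(Y_n-Y_1)\Delta_n,\qquad \zeta_{n+1}=\Pi_{\rho B}\Big(\zeta_n-\frac{\rho\,g_n}{\Gamma\sqrt{N-1}}\Big).$$

Here $\Pi$ is Euclidean projection and $\Gamma=7dL\rho^2/\alpha$. Let $\hat o$ be the average of $\zeta_2,\dots,\zeta_N$.

*Rule B (level sets, for $\sigma=0$).* Fix $r\in(0,\alpha]$, and let $J$ be the least integer with $2^{J/2}r\ge\rho$. Put $r_j=2^{(J-j)/2}r$, $H_j=Lr_j^2/2$, and $S_0=2\rho B$. At stage $j=1,\dots,J$, draw

$$N_j=\big\lceil 3072^d(1+\alpha/r_j)^{d-1}(3d+J-j+2)\big\rceil$$

trial offsets independently and uniformly from $S_{j-1}$. Accept those whose value is within $H_j$ of the least value of the stage. With $P_j$ their convex hull, set

$$S_j=(P_j+P_j-P_j+4\alpha B)\cap S_0 .$$

Let $\hat o$ be the trial offset with the least value over all stages.

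*Rule C (exponential weights).* Fix $\lambda>0$. Draw the $o_n$ independently and uniformly from $2\rho B$, and let $\hat o$ be their average with weights $W_n=e^{-\lambda Y_n}$.

### B. Finite-Time Analysis

**Theorem 1.** Let $d\ge2$, $\kappa\ge4$, $R\ge d\sqrt\kappa\,\delta$, $\sigma\ge0$, and $T\ge d$. Put

$$\ell=1+\min\Big\{\log d,\ \frac{\log T}{d-1}\Big\}.$$

Then

$$\mathcal E_T\ge c\left[d\delta+\frac{d\sqrt\kappa\,\delta}{\ell}\,T^{-1/(d-1)}+\frac{\min\{\sqrt\kappa\,\delta,\sqrt{\sigma/\mu}\}}{\log T}\right]. \tag{3}$$

**Theorem 2.** There is an absolute constant $C$ such that the following hold for all $d\ge2$.

a) For every $\sigma\ge0$ and $T\ge\Lambda^C$, we have $\mathcal E_T\le14\,d\sqrt\kappa\,\delta$.

b) For $\sigma=0$ and $T\ge T_0:=\min\{\Lambda^C,\ C^d\log^2\Lambda\}$,
$$\mathcal E_T\le Cd\delta\big(1+\sqrt\kappa\,T^{-1/(d-1)}\big).$$

c) For every $\sigma\ge0$ and $T\ge\Lambda^{Cd}$,
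$$\mathcal E_T\le Cd\delta+C\sqrt{\frac{d\sigma}{\mu\log T}}.$$

**Corollary 1.** Let $d\ge2$, $\kappa\ge4$, and $R\ge d\sqrt\kappa\,\delta$.

a) *Plateau.* For every $\sigma\ge0$ and $\Lambda^C\le T\le e^d$,
$$c\,d\sqrt\kappa\,\delta\le\mathcal E_T\le14\,d\sqrt\kappa\,\delta .$$

b) *Exact values.* For $\sigma=0$ and $T\ge T_0$, the error $\mathcal E_T$ is within a factor $C\ell$ of $d\delta(1+\sqrt\kappa\,T^{-1/(d-1)})$.

c) *Settling time.* Fix $d$ and a sufficiently large constant $A$, and take $R=d\sqrt\kappa\,\delta$. Let $T^*$ be the least $T\ge d$ with $\mathcal E_T\le Ad\delta$. As $\kappa\to\infty$, with implied constants depending on $d$ and $A$,

$$T^*=\Theta(\kappa^{(d-1)/2})\quad\text{if }\sigma=0,\qquad\quad e^{\Omega(\sqrt\kappa)}\le T^*\le e^{O(\kappa)}\quad\text{if }\sigma=L\delta^2 .$$

*Proof:* The three results are proved in the Appendix.

*Remark:* The interval in Corollary 1a is nonempty once $d\ge C\log\Lambda$. The condition number may thus be exponential in $d$.

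## V. CONSEQUENCES FOR ACCELERATION

Consider a guarantee with a geometric transient and a polynomial time constant,

$$\mathbb E\|\hat\theta_T-\theta_T\|\le R\Lambda^k e^{-T/\Lambda^k}+D .$$

Suppose it holds for all $T$ and all instances, with $\kappa\ge4$ and $R\ge d\sqrt\kappa\,\delta$. Take $T=\lceil\Lambda^{k'}\rceil$, where $k'$ depends only on $k$ and makes the transient at most $c\delta/3$. Markov's inequality and (3) give

$$D\ge c_k\,d\sqrt\kappa\,\delta\quad\text{if }d\ge\log\Lambda,\qquad\quad D\ge\frac{c_k\sqrt\kappa\,\delta}{\log\Lambda}\quad\text{if }\sigma\ge L\delta^2,$$

with $c_k>0$ depending only on $k$. Theorem 2c shows that an error of order $d\delta$ is eventually attainable. For large $\kappa$ in these two regimes, no such guarantee can have that residual, whatever momentum or gains are used.

The cost gap, which is the criterion in [1], behaves differently. In polynomial time, Rule A achieves

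$$\mathbb Ef(\hat\theta_T-\theta_T)-f^*\le32Ld^2\delta^2 .$$

Step 1 of the proof of Theorem 1 shows that no algorithm beats $cLd^2\delta^2$. The optimal residual in the cost gap is therefore of order $Ld^2\delta^2$, and the slow phase concerns the location of the minimizer. In particular, any valid residual must grow with $d$, which does not appear explicitly in the bound of [1].

## VI. CONCLUSIONS

For translating costs, we determined the error on the plateau up to absolute constants. For exact values, we determined the later decay up to the factor $\ell\le1+\log d$.

Two gaps remain. We do not know whether $\ell$ can be removed. For noisy values at long horizons, our bounds leave the decay between $1/\log T$ and $1/\sqrt{\log T}$.

The upper bounds use rigid translation, known constants, and distant probes, and they count measurements rather than computation. We do not claim them for the whole class of [1].

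## APPENDIX

### A. Lower Bounds

We use random paths and noise, independent of the seed, that satisfy Assumptions 2 and 3 surely. If an algorithm fails with probability above $1/3$ on average, it does so on some deterministic instance.

**Lemma 1 (Adaptive Linear Measurements).** Let $u$ be a uniform unit vector in $\mathbb R^m$, and let $1\le j\le m/2$. Choose at most $j$ vectors $b_i$ successively, each as a function of an independent seed and the earlier values $\langle b_{i'},u\rangle$.

There is a random $j$-dimensional subspace $V$ containing all the $b_i$ with the following properties. The component $u^\perp$ of $u$ orthogonal to $V$ is conditionally symmetric given the seed, $V$, and $u-u^\perp$. Moreover,

$$P(\|u^\perp\|\le x)\le(3x)^{m-j}\qquad(x>0).$$

*Proof of Lemma 1:* Orthonormalize the vectors as they are chosen. Insert an arbitrary new direction when a vector is dependent or missing, and reveal the coordinate of $u$ along each direction.

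By induction and rotation invariance, the unrevealed component is conditionally uniform on a centered sphere in the orthogonal complement. Hence the revealed coordinates have the same law as in a fixed basis. For $x<1/3$, apply Fact 1 with $k=m-j$ and $\beta=x^2m/k\le2x^2$. For $x\ge1/3$ the bound is trivial. ∎

**Lemma 2 (Two Valleys).** Let $\kappa\ge4$ and $r>0$. Let $h(s,z)$ be $C^2$ and even in $s$, with $\|\nabla^2h\|\le1/2$ and $g:=\partial_zh(0)\in(0,1]$. Define

$$\phi_\pm(s,z)=\phi_0(s,z)\pm\frac{Lr^2}{2}\,h\Big(\frac sr,\frac{2z}{r\sqrt\kappa}\Big).$$

Let $q_t\in\mathbb R^{d-1}$ be a random path of speed at most $\delta$ with $\|q_1\|+r\sqrt\kappa\le R$, and let $v_t$ be admissible random noise. Suppose that, for every algorithm, the two experiments

$$y_t=\phi_\pm(s_t-q_t,z_t)+v_t$$

give output laws within total variation $1/4$. Then $\mathcal E_T\ge gr\sqrt\kappa/3$.

*Proof of Lemma 2:* In the variable $\xi=(s/r,\,2z/(r\sqrt\kappa))$ we have

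$$\phi_\pm=\tfrac{Lr^2}2\big(\tfrac12\|\xi\|^2\pm h(\xi)\big).$$

The Hessian in $(s,z)$ thus lies between $\mathrm{diag}(\frac L4I,\mu)$ and $\mathrm{diag}(\frac{3L}4I,3\mu)$, hence between $\mu I$ and $LI$.

By evenness, the minimizer has the form $(0,z_\pm)$. The function $\zeta\mapsto\zeta\pm\partial_zh(0,\zeta)$ equals $\pm g$ at zero and has slope in $[1/2,3/2]$. Consequently

$$gr\sqrt\kappa/3\le\mp z_\pm\le gr\sqrt\kappa .$$

Both experiments therefore have the form (1), with $\theta_t=(q_t,z_\pm)$. An estimate with error below $gr\sqrt\kappa/3$ identifies the sign. The two success probabilities sum to at most $5/4$, so one of them is below $2/3$. ∎

*Proof of Theorem 1:* It suffices to prove each term of (3) separately.

*Step 1: the first term.* Take $f=\frac L2\|x\|^2$, zero noise, and

$$\theta_t=\delta(t-T+j)_+u,\qquad j=\lfloor d/2\rfloor,$$

with $u$ a uniform unit vector. Only the last $j$ measurements depend on $u$, each through $\langle x_t,u\rangle$.

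By the symmetry in Lemma 1, the error is at least $j\delta\|u^\perp\|$ with conditional probability at least $1/2$. Also $P(\|u^\perp\|\le1/30)\le1/10$. The error therefore exceeds $j\delta/30$ with probability at least $0.45$.

*Step 2: the second term.* Put $m=d-1$ and use zero noise. In Lemma 2 take

$$h(s,z)=\frac z{100}\big(1-\|s\|^2-z^2\big)_+^3 .$$

This function is $C^2$, and direct differentiation gives $\|\nabla^2h\|\le42/100$. Here $g=1/100$, and $\phi_\pm=\phi_0$ whenever $\|s\|\ge r$.

Run the algorithm on $\phi_0$ moving along $q_t$. We will choose the path and $r$ so that

$$P(\|s_t-q_t\|\le r)\le\frac1{4T}\qquad(t\le T). \tag{4}$$

With probability at least $3/4$, the runs on $\phi_+$ and $\phi_-$ then both coincide with this run, as Lemma 2 requires.

Let $\xi_t$ be independent and uniform in the ball of radius $\delta/4$ in $\mathbb R^m$. Put $n=\lfloor m/(4\ell)\rfloor$.

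If $n=0$, then $d\le16$. In this case $q_t=\xi_t$ and $r=\frac\delta4(4T)^{-1/m}$ give (4) by comparison of volumes.

If $n\ge1$, take independent uniform unit vectors $u_0,u_1,\dots$ in $\mathbb R^m$, and set

$$q_t=\bar q_t+\xi_t,\qquad \bar q_t=\frac\delta4\sum_{k\ge0}(n-|t-kn|)_+\,u_k .$$

Each of the two summands moves by at most $\delta/2$ per step.

Fix $t$. Some $u_k$ has coefficient at least $n\delta/8$ in $\bar q_t$, and this vector affects at most $2n-1$ time steps. Include all the other $u_{k'}$ and all the $\xi_\tau$ in the seed.

At a time $\tau<t$ affected by $u_k$, the measurement depends on $u_k$ only through $\|b_\tau-a_\tau u_k\|^2$. Here the vector $b_\tau$ and the coefficient $a_\tau$ are known. Since $\|u_k\|=1$, this is one linear measurement.

Likewise $s_t-\bar q_t=b_t-a_tu_k$ with $b_t$ known. Apply Lemma 1 with $j=2n$, using $b_t$ as the last vector. Since $\|s_t-\bar q_t\|\ge a_t\|u_k^\perp\|$,

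$$P(\|s_t-\bar q_t\|\le x)\le\Big(\frac{24x}{n\delta}\Big)^{m-2n}.$$

The event in (4) requires $\|s_t-\bar q_t\|\le r+\delta/4$. It also requires $\xi_t$, which is independent of $(s_t,\bar q_t)$, to fall in a specified ball of radius $r$.

Set $r=\beta n\delta$ and $\beta'=\max\{\beta,1/(4n)\}$. Then $\min\{1,4r/\delta\}=\beta/\beta'$, so

$$P(\|s_t-q_t\|\le r)\le(\beta/\beta')^m(48\beta')^{m-2n}\le(48\beta)^m(\beta')^{-2n}.$$

Choose $\beta=c_0T^{-1/m}$ with $c_0=10^{-6}$. Then

$$1/\beta'\le c_0^{-1}\min\{T^{1/m},d\}\le e^\ell/c_0 .$$

Since $2n\le m/(2\ell)$, we get $(\beta')^{-2n}\le(e/c_0)^{m/2}$. The probability is thus at most $(48\sqrt{ec_0})^m/T\le1/(4T)$, proving (4).

In both cases $r\ge c\,d\delta\,T^{-1/m}/\ell$. Also $r$ and $\|q_1\|$ are at most $d\delta/4$, so the condition on $R$ holds. Lemma 2 gives the second term.

*Step 3: the third term.* Assume $\sigma>0$, and put $r=\min\{\delta/2,\sqrt{\sigma/L}\}$. For $\omega\ge1$, take

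$$h(s,z)=\frac{\eta_0}{\omega^2}\,\frac{\cos(\omega\sinh s_1)}{\cosh^2s_1}\,\sin(\omega z),$$

where $s_1$ is the first coordinate of $s$. Its second derivatives are bounded by $C\eta_0$, uniformly in $\omega$. Fix an absolute $\eta_0\in(0,1]$ small enough for Lemma 2. Then $g=\eta_0/\omega$.

Let $K\ge1$. Take independent variables $\xi_t,\nu_t$, each distributed as $N(0,1/K)$ conditioned on $[-1,1]$. Set $q_t=r\xi_t\mathbf e_1$ and $v_t=Lr^2\nu_t/2$. These are admissible.

After rescaling and subtracting known terms, a measurement has the form

$$\frac{U^2}2+b\,\frac{\cos(\omega\sinh U+\varphi)}{\cosh^2U}+\nu,\qquad U=s-\xi. \tag{5}$$

The real numbers $s$ and $b$, with $|b|\le1$, are determined by the probe. The phase $\varphi\in\{0,\pi\}$ encodes the sign.

First let $\xi,\nu$ be unconditioned Gaussians, with density $\gamma$. Write $u(w)=\operatorname{arsinh}w$. The density of (5) is

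$$p_\varphi(y)=\int_{\mathbb R}H(w,\omega w+\varphi,y)\,dw,$$

where

$$H(w,\vartheta,y)=\gamma(s-u(w))\,u'(w)\,\gamma\Big(y-\frac{u(w)^2}2-\frac{b\cos\vartheta}{1+w^2}\Big).$$

For real $\vartheta$, this is analytic in $w$ on the strip $|\operatorname{Im}w|\le1/2$. With $x=\operatorname{Re}w$, we have $\operatorname{Re}(1+w^2)\ge\frac34+x^2$ there. It follows that

$$|u'|\le(\tfrac34+x^2)^{-1/2},\qquad \operatorname{Re}u'\ge|u'|/\sqrt2,$$

$$|\operatorname{Im}u|\le\tfrac12(\tfrac34+x^2)^{-1/2},\qquad |\operatorname{Re}u|\le|x|+1 .$$

Thus both arguments of $\gamma$ have imaginary parts bounded by an absolute constant. Use the identity

$$|\gamma(\zeta)|=\gamma(\operatorname{Re}\zeta)\,e^{K(\operatorname{Im}\zeta)^2/2}.$$

Integrating first in $y$ and then substituting $\operatorname{Re}u$ for $x$ gives

$$\iint|H(x\pm i/2,\vartheta,y)|\,dx\,dy\le\sqrt2\,e^{C_0K}$$

for an absolute constant $C_0$.

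The $k$th Fourier coefficient of $\varphi\mapsto p_\varphi(y)$ is

$$\hat p_k(y)=\frac1{2\pi}\int_0^{2\pi}e^{-ik\vartheta}\int_{\mathbb R}H(w,\vartheta,y)e^{ik\omega w}\,dw\,d\vartheta .$$

For $k\ne0$, shift the inner contour to $\operatorname{Im}w=\frac12\operatorname{sign}k$. This is allowed because $H\to0$ uniformly in the strip as $|x|\to\infty$. We obtain

$$\|\hat p_k\|_1\le\sqrt2\,e^{C_0K-|k|\omega/2}.$$

The function $p_\varphi(y)$ is continuous in $\varphi$, and its Fourier series converges absolutely for almost every $y$. With $\omega=2(C_0+1)K$,

$$\|p_0-p_\pi\|_1\le2\sum_{k\ne0}\|\hat p_k\|_1\le12e^{-K}.$$

Conditioning the Gaussians adds at most $8e^{-K/2}$ to the total variation. For $K=C\log T$ with $C$ large, the two laws of a measurement are therefore within $1/(4T)$, whatever the probe. Coupling the runs step by step verifies the hypothesis of Lemma 2. Hence $\mathcal E_T\ge cr\sqrt\kappa/\log T$, which is the third term. ∎

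### B. Upper Bounds

**Lemma 3 (Moving Frame).** There is a deterministic initial phase of length $T_1\le Cd^4\log\Lambda$ and a fixed vector $o$, with $\|o\|+\alpha\le\rho$, such that (2) maintains

$$\|\theta_t-p-o\|\le\alpha\qquad(t>T_1). \tag{6}$$

*Proof of Lemma 3:* Put $\eta=\delta/(4d\rho)$. For each $i$ we first find $X_i$ with $\|\nabla f(X_i)-G\mathbf e_i\|\le\eta G$. Assume for now that $\|\theta_t\|\le\rho$ throughout this phase.

Let $x^*$ solve $\nabla f(x^*)=G\mathbf e_i$, so that $\|x^*\|\le G/\mu$. Run the ellipsoid method from the ball $(2G/\mu)B$. If the center leaves this ball, cut with a hyperplane that separates it from the ball.

At any other center $x$, estimate $g=\nabla f(x)-G\mathbf e_i$ by forward differences with step $\sqrt G$. Each of these $d+1$ measurements differs from the corresponding value of $f$ by $O(G)$, with constants depending only on known parameters. The estimate $\tilde g$ thus has error $O(\sqrt G)$. Fix $G$ so large that

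$$\|\tilde g-g\|\le\frac{\eta G}{8\kappa},\qquad \frac{L\rho^2}2+\sigma\le\frac{G\delta}{4d}.$$

If $\|\tilde g\|\le\eta G/2$, stop with $X_i=x$. Otherwise $\|g\|\ge3\eta G/8$. The standard inequalities $\langle g,x-x^*\rangle\ge\|g\|^2/L$ and $\|x-x^*\|\le\|g\|/\mu$ give

$$\langle\tilde g,x-x^*\rangle\ge\frac{\|g\|}L\Big(\|g\|-\frac{\eta G}8\Big)\ge\frac{\eta G}{8L}\|\tilde g\| .$$

The cut along $\tilde g$ therefore retains the ball of radius $\eta G/(8L)$ about $x^*$. By Fact 3, the search stops after $O(d^2\log(16\kappa/\eta))$ cuts.

Pad the phase to a fixed length $T_1\le Cd^4\log(64C_1\Lambda^7)$, and use its last $d$ steps to record $\bar y_1,\dots,\bar y_d$. For large $C_1$,

$$R+(T_1+3d)\delta\le\rho,$$

which justifies the assumption on $\theta_t$. Define the $i$th coordinate of $o$ to be that of $\theta_t$ at the time when $\bar y_i$ is recorded. Then $\|o\|\le R+(T_1+d)\delta\le\rho-\alpha$.

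Whenever $\|p-\theta_t\|\le\rho$, a measurement at $X_i+p$ equals $f(X_i)+G(p-\theta_t)_i$ up to an error of at most

$$\eta G\rho+L\rho^2/2+\sigma\le G\delta/(2d).$$

This also applies to $\bar y_i$, with $p=0$. Update (2) therefore sets $p_i$ to $(\theta_t-o)_i$, up to $\delta/d$.

Every coordinate of $p$ was last set at most $d+1$ steps ago. The vector of errors caused by this delay is a sum of coordinate projections of the last $d+1$ increments of $\theta$. Thus

$$\|\theta_t-p-o\|\le(d+2)\delta\le\alpha .$$

This in turn gives $\|p-\theta_t\|\le\rho$, closing the induction. ∎

The frame $p$ does not depend on the trial measurements. Consequently

$$Y_n=f(o_n-w_n)+v_n',\qquad\|w_n-o\|\le\alpha,\qquad\|w_n\|\le\rho,\qquad|v_n'|\le\sigma, \tag{7}$$

where $w_n$ and $v'_n$ are deterministic. By (6), the final error is at most $\|\hat o-o\|+\alpha$. In each case of Theorem 2, a large $C$ ensures $T\ge2T_1$ and $N\ge T/(4d)$.

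**Lemma 4 (Recovering a Convex Body).** Let $K\subset\mathbb R^d$ be a convex body.

a) There are at most $8^d$ subsets of $K$, called cells, each of volume $8^{-d}|K|$, with the following property. If a finite set $U$ meets every cell and $Q=\operatorname{conv}U$, then $K\subset Q+Q-Q$.

b) If $K$ contains $rB$ and a point of norm at least $\alpha$, then
$$|K+\alpha B|\le8^d(1+\alpha/r)^{d-1}|K| .$$

*Proof of Lemma 4:* For a), take a maximal disjoint family of sets $\frac78k_i+\frac18K$ with $k_i\in K$. These lie in $K$, so there are at most $8^d$ of them. Put $D=K-K$.

For any $k\in K$, maximality gives an index $i$ with $k-k_i\in\frac17D$. Every point of cell $i$ belongs to $k_i+\frac18D$. Hence $K\subset Q+\frac13D$, and so $D\subset Q-Q+\frac23D$. Comparing support functions yields $\frac13D\subset Q-Q$, which proves a).

For b), the body $K$ contains a cylinder of length $\alpha/2$ and radius $r/2$. The usual volumetric covering bound in dimension $d-1$ shows that $4(1+4\alpha/r)^{d-1}$ translates of this cylinder cover $\alpha B$. The same number of translates of $2K$ then cover $K+\alpha B$. ∎

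*Proof of Theorem 2:*

*Part a).* Use Rule A, and let $F$ be as in Fact 4. By (7), we have $|Y_n-Y_1|\le7L\rho^2$, so $\|g_n\|\le\Gamma$. Since $Y_1$ and $v_n'$ are deterministic, the conditional mean of $g_n$ is $\nabla F(\zeta_n-w_n)$.

Expand $\|\zeta_{n+1}-o\|^2$, use convexity of $F$, and sum over $n$. This gives

$$\frac1{N-1}\sum_{n=2}^N\mathbb E\big[F(\zeta_n-w_n)-F(o-w_n)\big]\le\frac{\rho\Gamma}{\sqrt{N-1}}\le L\alpha^2,$$

where the last inequality holds for $T\ge\Lambda^C$.

We have $F\ge f$ and $F(o-w_n)\le f^*+L\alpha^2$. Let $\bar w$ be the average of $w_2,\dots,w_N$. Jensen's inequality gives

$$\mathbb Ef(\hat o-\bar w)-f^*\le2L\alpha^2 .$$

By (6) and (7), the vector $\hat\theta_T-\theta_T$ is within $2\alpha$ of $\hat o-\bar w$. Smoothness implies $f(x+y)-f^*\le2(f(x)-f^*)+L\|y\|^2$. Therefore

$$\mathbb Ef(\hat\theta_T-\theta_T)-f^*\le8L\alpha^2=32Ld^2\delta^2 .$$

By Markov's inequality and strong convexity, the error is at most $\sqrt{48\kappa}\,\alpha\le14d\sqrt\kappa\,\delta$ with probability at least $2/3$.

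*Part b).* Use Rule B. Write $K(h)=\{x:f(x)-f^*\le h\}$. Convexity gives $K(2h)\subset2K(h)$, and Assumption 1 gives

$$\sqrt{2h/L}\,B\subset K(h)\subset\sqrt{2h/\mu}\,B .$$

Put $K_j=K(H_j)\cap\rho B$. Then $K_0=\rho B$. For $j\ge1$, we have $r_jB\subset K_j\subset K_{j-1}\subset2K_j$.

Let $j^*\le J$ be the last index for which $K_j$ contains a point of norm at least $\alpha$. Since $r_1\ge\rho/\sqrt2\ge\alpha$, we have $j^*\ge1$. We show that, with probability at least $2/3$,

$$o+K_j+\alpha B\subset S_j\subset o+6(K_j-K_j)+7\alpha B\qquad(0\le j\le j^*). \tag{8}$$

For $j=0$ this follows from $\|o\|+\alpha\le\rho$.

Suppose (8) holds at $j-1$, where $j\le j^*$, and put $M=K_j+\alpha B$. Then $S_{j-1}\subset o+12(M-M)$. Fact 2 and Lemma 4b give

$$|S_{j-1}|\le384^d(1+\alpha/r_j)^{d-1}|K_j| .$$

Also $w_n+K_j\subset S_{j-1}$. For each cell of $K_j$, a point $o_n-w_n$ of stage $j$ therefore hits that cell with probability at least $3072^{-d}(1+\alpha/r_j)^{-(d-1)}$. These events are conditionally independent across $n$.

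The probability that some cell is missed is at most

$$8^de^{-(3d+J-j+2)}\le e^{-(J-j+2)} .$$

These bounds sum to less than $1/3$.

Suppose every cell is hit. The least value of the stage then lies in $[f^*,f^*+H_j]$. Every trial with $o_n-w_n\in K_j$ is accepted, and every accepted trial satisfies

$$o_n-w_n\in K(2H_j)\cap3\rho B\subset3K_j .$$

Thus $P_j\subset o+3K_j+\alpha B$, which gives the right inclusion in (8).

For the left inclusion, let $Q$ be the convex hull of the points $o_n-w_n$ of this stage that lie in $K_j$. Then $o+Q\subset P_j+\alpha B$ and $Q-Q\subset P_j-P_j+2\alpha B$. Lemma 4a gives

$$o+K_j+\alpha B\subset P_j+P_j-P_j+4\alpha B .$$

The left side also lies in $S_0$, so (8) follows.

On the event that all these stages succeed, the best trial $\hat o=o_n$ satisfies $\hat o-w_n\in K(H_{j^*})$. If $j^*=J$, this set lies in $\sqrt\kappa\,rB$. Otherwise $K_{j^*+1}\subset\alpha B$, and convexity gives $K(H_{j^*+1})\subset\alpha B$. Hence $K(H_{j^*})\subset2\alpha B$. In both cases the final error is at most $4\alpha+\sqrt\kappa\,r$.

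It remains to count the trials. Since $J\le C(\log\Lambda+\log(\alpha/r))$,

$$\sum_jN_j\le C^d\sum_{i=0}^{J-1}(i+1)\big(1+2^{-i/2}\alpha/r\big)^{d-1}\le C_2^d\big(\log^2\Lambda+(\alpha/r)^{d-1}\big)$$

for an absolute constant $C_2\ge1$. Take $r=16C_2^2\,\alpha T^{-1/(d-1)}$. For $T\ge C^d\log^2\Lambda$ with $C$ large, we have $r\le\alpha$, and the total is at most $T/(4d)\le N$. This proves the bound for such $T$.

Finally, suppose $\Lambda^C\le T<C^d\log^2\Lambda$. Then $\log^2\Lambda\le\sqrt T$, so $T\le C^{2d}$. Thus $T^{-1/(d-1)}$ is bounded below by an absolute constant, and part a) gives the claim.

*Part c).* Use Rule C with

$$\varepsilon=\alpha+2\sqrt{\frac{d\sigma}{\mu\log T}},\qquad\lambda=\frac d{\mu\varepsilon^2}.$$

For a unit vector $u$, we have $\frac{\mathrm d}{\mathrm ds}f(su)\ge\mu s$ for $s\ge0$. Integration by parts gives, for every $S>0$,

$$\lambda\mu\int_0^Ss^{d+1}e^{-\lambda f(su)}\,\mathrm ds\le d\int_0^Ss^{d-1}e^{-\lambda f(su)}\,\mathrm ds .$$

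Integrate in polar coordinates about $w_n\in2\rho B$ and apply Cauchy–Schwarz. The noise contributes only the deterministic factor $e^{-\lambda v_n'}$, so

$$\mathbb E\big[W_n\|o_n-w_n\|\big]\le\varepsilon\,\mathbb EW_n .$$

By Markov's inequality, $\sum W_n\|o_n-w_n\|\le6\varepsilon\sum\mathbb EW_n$ with probability at least $5/6$.

Next, $W_n\le\bar W:=e^{-\lambda(f^*-\sigma)}$. The choice of $\rho$ gives $(\lambda L)^{-1/2}\le\rho$. Integrating over the ball of radius $(\lambda L)^{-1/2}$ about $w_n$ yields

$$\frac{\bar W}{\mathbb EW_n}\le e^{2\lambda\sigma+1/2}\big(2\rho\sqrt{\lambda L}\big)^d\le\sqrt T\,\Lambda^{C_3d}$$

for an absolute constant $C_3$. For $T\ge\Lambda^{Cd}$ with $C$ large, this is at most $N/24$.

The weights are independent, with $\operatorname{Var}W_n\le\bar W\,\mathbb EW_n$. Chebyshev's inequality gives $\sum W_n\ge\frac12\sum\mathbb EW_n$ with probability at least $5/6$. On both events, $\|\hat o-o\|\le\alpha+12\varepsilon$. ∎

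*Proof of Corollary 1:* For $T\le e^d$, we have $\ell\le3$ and $T^{-1/(d-1)}\ge e^{-2}$. Part a) follows from (3) and Theorem 2a. Part b) follows from (3) and Theorem 2b.

In part c), the dimension is fixed, so $\ell$ is bounded and $\log\Lambda=O(\log\kappa)$. For $\sigma=0$, the second term of (3) gives $T^*=\Omega(\kappa^{(d-1)/2})$. Theorem 2b applies at $T=\lceil\kappa^{(d-1)/2}\rceil$ for large $\kappa$ and gives the matching bound. For $\sigma=L\delta^2$, the third term of (3) gives $\log T^*=\Omega(\sqrt\kappa)$, and Theorem 2c applies at $T=\lceil e^\kappa\rceil$ for large $\kappa$. ∎
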